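# The Price of Vector Values in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Envelope Q-learning returns a policy and a vector of predicted returns for every linear preference, but its convergence theory controls only one projection of each vector. We determine the cost of making the whole vector accurate. We consider discounted MDPs with $S\ge18$ states, $A\ge2$ actions, effective horizon $H\ge2$, $m\ge3$ known bounded objectives, and a generative model. The learner must give every preference an $\varepsilon$-optimal policy and predict its return within $\varepsilon$ in each objective. For $\varepsilon/H$ below a universal constant, the minimax sample complexity is
$$\widetilde\Theta\left(\frac{SAH^3}{\varepsilon^2}\,\min\Big\{S,\ \log\binom{m+\lceil H^2/\varepsilon^2\rceil}{m}\Big\}\right).$$
The policies alone are known to cost only a factor $\log m$. With predictions and enough states, the cost grows linearly in $m$ until it reaches $SAH^5/\varepsilon^4$, up to logarithms. We also find a threshold for the exact frontier. With two actions and all optimal policies given in advance, estimating their vector values takes a number of samples nearly linear in $S$ for two objectives, and quadratic in $S$ for three.

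## 1 Introduction

Multi-objective reinforcement learning (MORL) lets a user decide after training how competing criteria should be weighed. Consider a navigation service that trades off time, tolls and energy. A driver adjusts the weights, reads the forecast for each criterion, and adjusts again. The service needs a good route for every setting of the weights. It also needs a correct forecast for each of those routes, because the driver chooses by looking at the forecasts.

The envelope Q-learning algorithm of Yang, Sun and Narasimhan [1] is designed to supply both. It learns a vector-valued function $\mathbf Q(s,a,\omega)$, and its experiments assess the predicted frontier as well as the executed one. Its convergence theorem, however, uses a pseudo-metric that sees only the utility $\omega^\top\mathbf Q(s,a,\omega)$. Later finite-sample results also concern utilities. Zhou, Chen and Gu [2] obtain a bound linear in the number of objectives $m$. Wang [3] shows that a factor $\log m$ suffices to learn near-optimal policies for all preferences.

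We ask whether such guarantees extend from utilities to vectors at the same cost, and prove that they do not. With enough states, the extra factor is, up to logarithms, the logarithm of the size of a grid on the preference simplex. A union bound over that grid is therefore essentially optimal. This holds even though the learner may choose whichever near-optimal policies are easiest to evaluate.

The lower bound rests on two observations: (1) a single preference can force many independent binary decisions on every near-optimal policy, and (2) those decisions can have large effects in a direction orthogonal to the preference. Predicting these effects for all preferences amounts to learning entire transition distributions.

The same construction gives a lower bound for steering an agent to a requested point of the frontier. It also separates two objectives from three when the optimal policies are known.

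## 2 Background

A multi-objective MDP (MOMDP) has $S$ states, $A$ actions, an unknown kernel $P$, known rewards $\mathbf r(s,a)\in[-1,1]^m$, and a discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. Preferences $\omega$ range over the probability simplex $\Omega\subset\mathbb R^m$. Policies may be randomized and history-dependent. We write
$$\mathbf V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\mathbf r(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad U_\omega(s)=\max_\pi\omega^\top\mathbf V^\pi(s),$$
and define $\mathbf Q^\pi$ as usual. The convex coverage set (CCS) at $s$ consists of the undominated returns that attain $U_\omega(s)$ for some $\omega$.

The pseudo-metric of [1] is
$$d(\mathbf Q,\mathbf Q')=\sup_{s,a,\omega}\big|\omega^\top\big(\mathbf Q(s,a,\omega)-\mathbf Q'(s,a,\omega)\big)\big|.$$
It ignores errors orthogonal to $\omega$. Our criterion includes them.

**Learning phase.** The learner makes at most $N$ queries, possibly adaptively. A query $(s,a)$ returns a fresh sample from $P(\cdot\mid s,a)$.

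**Adaptation phase.** Given $\omega$, the learner returns a policy $\pi_\omega$ and predictions $\widehat{\mathbf V}(s,\omega)$ without further queries. We call it an *$(\varepsilon,\eta)$-learner* if, in every MOMDP, with probability at least $9/10$,
$$\omega^\top\mathbf V^{\pi_\omega}(s)\ge U_\omega(s)-\varepsilon\quad\text{and}\quad\|\widehat{\mathbf V}(s,\omega)-\mathbf V^{\pi_\omega}(s)\|_\infty\le\eta\qquad\text{for all }s,\omega.\tag{1}$$
Let $N(\varepsilon,\eta)$ be the least budget of such a learner. A vector Q-function and its greedy policy supply the predictions $\mathbf Q(s,\pi_\omega(s),\omega)$, so lower bounds on $N$ apply to vector Q-learning.

The relevant complexity measure is
$$K=\lceil H^2/\varepsilon^2\rceil,\qquad\mathcal E=\log\binom{m+K}{m},\qquad\Lambda=\min\{S,\mathcal E\}.$$
With $\mu=\min\{m,K\}$ and $\nu=\max\{m,K\}$, the standard binomial estimates give
$$\mu\log(1+\nu/\mu)\le\mathcal E\le\mu\log\big(e(1+\nu/\mu)\big).\tag{2}$$

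Throughout, $c$ and $C$ are small and large positive universal constants. A tilde hides powers of $\iota=\log(SAH^2/\varepsilon)$, and hides no dependence on $m$.

### 2.1 Related Work

**Sample complexity of MORL.** Model-based envelope value iteration reaches accuracy $\varepsilon<1$ in $d$ with $mSAH^3/\varepsilon^2$ samples, up to logarithms [2]. The closest work to ours is Wang [3]. We use its main theorem and one single-objective result. Both are stated for rewards in $[0,1]$, and rescaling changes only constants.

* **(F1)** [3, main theorem and its high-probability version]. Let $S\ge3$, $A\ge2$, $H\ge2$ and $\varepsilon\le H/4096$. Then $CSAH^3\varepsilon^{-2}\min\{S,\log(em)\}\iota^3$ queries suffice to return deterministic stationary policies that, with probability $19/20$, are $\varepsilon$-optimal for all preferences and states. Any learner that succeeds with probability $3/4$ needs at least $cSAH^3\varepsilon^{-2}\min\{S,\log(em)\}/(1+\log\log(e^eA))$ queries.
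* **(F2)** [4, Theorem 1]. For one reward and $\varepsilon\le H$, taking $CH^3\varepsilon^{-2}\log(SAH/(\varepsilon\beta))$ samples per state-action pair gives a deterministic stationary $\varepsilon$-optimal policy with probability $1-\beta$.

For episodic exploration, Wu, Braverman and Yang [5] state a lower bound linear in $\min\{m,S\}$ for policies alone. Wang [3] points out that a lemma in its proof fails under $\ell_1$-normalized preferences.

Our results go beyond [2, 3] in three ways. (1) The lower bound is polynomial in $m$ for simplex preferences, and it changes the exponents of $H$ and $\varepsilon$. (2) It uses only preferences whose optimal policies and utilities are known before sampling. (3) In a range of parameters it is tight up to a constant, including a factor $\log(H/\varepsilon)$.

**Estimating subgradients.** An optimal return vector is a subgradient of $\omega\mapsto U_\omega(s)$. Foster, Sekhari and Sridharan [6] show that uniform convergence of nonsmooth gradients depends on the dimension. Tian and Royset [7] show that the uniform law of large numbers for convex subdifferentials holds in one dimension and fails in two. This anticipates the location of the threshold in Theorem 4. Those results concern empirical averages. Our lower bounds cover all estimators and allow the learner to choose among near-optimal policies.

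**Adapting to targets.** Return-conditioned agents [8] accept a desired return in place of a preference. Miryoosefi and Jin [9] reach a target set using reward-free exploration and additional episodes collected after the target is known. Theorem 3 concerns the cost of doing without such additional samples.

**Techniques.** We take slowly exiting states and the total-variance argument from Azar, Munos and Kappen [10]. Decoding a transition distribution from the learner's output follows Jin et al. [11]. Action codes, and the treatment of history-dependent policies through their pre-exit weights, appear in [3]. The remaining tools are credited where they are used.

## 3 Limits of Learning Vector Values

In this section, $S\ge18$, $A\ge2$, $H\ge2$ and $0<\varepsilon,\eta\le cH$. All proofs are in the supplementary material.

**Theorem 1 (Lower Bound for Vector Values).** *For $m\ge3$,*
$$N(\varepsilon,\eta)\ \ge\ c\,S\min\{A,e^{c\Lambda}\}\,\frac{H^3\Lambda}{\eta^2}.$$
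*The bound remains true if the norm in (1) is weakened to $\frac1m\|\cdot\|_1$ and only preferences with all weights at least $1/(2m)$ are tested.*

The difficulty therefore persists when every objective receives a substantial share of the weight and errors are averaged over objectives.

**Learning algorithm.** A simple procedure matches the bound.

> **Algorithm 1: Round, plan, evaluate**
>
> 1. Fix a finite set $W\subset\Omega$ such that every $\omega$ has some $\bar\omega\in W$ with $|(\omega-\bar\omega)^\top\mathbf r(s,a)|\le\varepsilon/(4H)$ for all $s,a$.
> 2. Learn a deterministic stationary $\varepsilon/2$-optimal policy for each member of $W$.
> 3. Build an empirical kernel from fresh samples, and evaluate these policies in it.
> 4. Given $\omega$, return the policy and vector Q-values of $\bar\omega$.

**Theorem 2 (Upper Bounds).** *For $m\ge3$, Algorithm 1 gives*
$$N(\varepsilon,\eta)\le CSAH^3\left(\frac{\iota^3\min\{S,\log(em)\}}{\varepsilon^2}+\frac{\Lambda\log(SA)}{\eta^2}\right),\tag{3}$$
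$$N(\varepsilon,\varepsilon)\le\frac{CSAH^3}{\varepsilon^2}\big(m\log(H/\varepsilon)+\log(SA)\big).\tag{4}$$

**Corollary (Minimax Rate).** *For $m\ge3$,*
$$N(\varepsilon,\varepsilon)=\widetilde\Theta\big(SAH^3\Lambda/\varepsilon^2\big).$$
*If also $m\le H/\varepsilon$, $S\ge m\log(H/\varepsilon)$ and $SA\le(H/\varepsilon)^{cm}$, then*
$$N(\varepsilon,\varepsilon)=\Theta\big(mSAH^3\varepsilon^{-2}\log(H/\varepsilon)\big).$$

The factor $m$ in [2], which is unnecessary for learning policies, is thus necessary for vectors when $m\le\min\{S,K\}$. At $m=K\le S$, policies cost $\widetilde\Theta(SAH^3/\varepsilon^2)$ samples, while policies with predictions cost $\widetilde\Theta(SAH^5/\varepsilon^4)$.

**Policy adaptation.** The obstruction also appears in a task that asks for no predictions. After training, the user names a state $s$ and a target $\mathbf z\in\mathbb R^m$. Whenever some policy has $\mathbf V^\pi(s)\ge\mathbf z$ coordinatewise, the agent must return a policy with $\mathbf V^\pi(s)\ge\mathbf z-\varepsilon\mathbf 1$. Let $N_{\rm tgt}(\varepsilon)$ be the least budget that achieves this for all $s$ and $\mathbf z$ simultaneously, with probability $9/10$.

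**Theorem 3 (Reaching Every Target).** *For $m\ge3$,*
$$c\,S\min\{A,e^{c\Lambda}\}\frac{H^3\Lambda}{\varepsilon^2}\ \le\ N_{\rm tgt}(\varepsilon)\ \le\ N(\varepsilon/4,\varepsilon/4).$$
*The lower bound holds even if only targets in the true CCS must be served.*

**The exact frontier.** Algorithm 1 rounds preferences, whereas the function $\mathbf Q^*$ of [1] describes exactly optimal policies. To isolate the cost of estimating it, suppose that the learner is *given* a deterministic stationary optimal policy $\pi^*_\omega$ for every $\omega$. Let $N_{\rm ex}(\eta)$ be the least budget for estimating every coordinate of $\mathbf Q^{\pi_\omega^*}(s,a)$ within $\eta$, for all $s,a,\omega$, with probability $9/10$.

**Theorem 4 (Two Objectives versus Three).** *For $m=2$,*
$$N_{\rm ex}(\eta)\le CSAH^3\eta^{-2}\log(SAH/\eta).$$
*For every $m\ge3$,*
$$cS^2H^3\eta^{-2}\le N_{\rm ex}(\eta)\le CS^2AH^3\eta^{-2}\log(2A).$$
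*The lower bound uses only preferences at which $\mathbf Q^*$ is unique.*

With three objectives and two actions, the number of samples needed for accuracy in $d$ is nearly linear in $S$ [2]. For accuracy in the supremum norm, it is at least quadratic for every algorithm.

## 4 Hard Domains

Let $m\ge3$ and $b=\lceil m/2\rceil$. Define $\mathbf u\in\mathbb R^m$ to equal $(m-b)/b$ in its first $b$ coordinates and $-1$ in the others. Then
$$\mathbf u^\top\mathbf 1=0,\qquad\|\mathbf u\|_\infty\le1,\qquad\|\mathbf u\|_2^2=m(m-b)/b\ge m/2.$$
We use only preferences in
$$\Omega_0=\{\omega\in\Omega:\ \omega^\top\mathbf u=0,\ \min_j\omega_j\ge1/(2m)\}.$$

**Selectors.** A selector is a known component of the environment that converts a preference into binary decisions.

**Definition (Selector).** Let $\Delta>0$. An $(L,\Delta)$-selector is a two-action MOMDP with states $y_i^+,y_i^-$ for $1\le i\le L$, whose rewards are orthogonal to $\mathbf u$. For every $\sigma\in\{\pm1\}^L$, there must be a preference $\omega_\sigma\in\Omega_0$ with
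$$\sigma_i\big(U_{\omega_\sigma}(y_i^+)-U_{\omega_\sigma}(y_i^-)\big)\ge\Delta\qquad\text{for all }i.$$

**Lemma 1 (Large Selectors).** *There is a universal $B\ge144$ with the following property. Let $h,\ell,J$ be positive integers with either $b\ge hB^\ell$ or $h=\ell=1$. For every $L\le h\ell J$, there is an $(L,\Delta)$-selector with $\Delta=H/(4\sqrt h\,12^J)$.*

The factor $h\ell$ comes from mixing many objectives. The factor $J$ comes from reading successive digits of the preference.

**The environment.** Fix a $(2k,\Delta)$-selector with $1\le k\le S/18$, and a number $\delta\in(0,1/2]$.

Choose a code $\mathcal C\subset\{\pm1\}^k$ with pairwise Hamming distances at least $k/4$ and $|\mathcal C|\ge e^{k/8}$. A greedy choice works: by Hoeffding's inequality, a ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of the cube. Fix $1\le A'\le\min\{A,|\mathcal C|\}$ and distinct codewords $\phi_1,\dots,\phi_{A'}$.

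Add the following states to the selector. Among them, only $p^\pm$ have nonzero rewards.

1. **Two absorbing states** $p^\pm$, with rewards $\pm\mathbf u$.
2. **Decision states** $x_{i,\tau}$, for $i\le k$ and $\tau\in\{\pm1\}$. Action $\alpha\in\{\pm1\}$ leads to $y_i^\alpha$ or $p^{\tau\alpha}$, each with probability $1/2$.
3. **A state** $x_0$ that leads to $p^+$ or $p^-$ by a fair coin. In the *controlled variant*, the agent chooses between them.
4. **Roots**, which are the remaining $S-6k-3\ge S/2$ states. Each root $s$ and action $a\le A'$ has an unknown codeword $\theta^{s,a}\in\mathcal C$. The action stays at $s$ with probability $\gamma$. Otherwise it exits according to
$$q^{s,a}(x_{i,\tau})=\frac{1+\tau\delta\theta_i^{s,a}}{4k},\qquad q^{s,a}\big(y_{k+i}^{\phi_{a,i}}\big)=\frac1{4k}\quad(i\le k),\qquad q^{s,a}(x_0)=\frac14.$$

Unused action labels duplicate existing actions, and we identify each duplicate with its original. Only $\theta=(\theta^{s,a})$ is unknown.

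**Main reduction.** The preference $\omega_{(\sigma,\phi_a)}$ forces action $a$ at the roots and the sign pattern $\sigma$ at the decision states. The return in direction $\mathbf u$ then reveals the correlation between $\sigma$ and $\theta^{s,a}$.

**Lemma 2 (From Selectors to Samples).** *Let $0\le\varepsilon\le\Delta/2048$, $0<\eta\le H/1024$ and $\delta=512\eta/H$. Consider either variant of the environment. Suppose that a learner returns a policy and a prediction for each root $s$ and each preference $\omega_{(\sigma,\phi_a)}$, where $\sigma\in\mathcal C$ and $a\le A'$.*

*Suppose that for every $\theta$, with probability $9/10$, all these policies are $\varepsilon$-optimal from their roots and all predictions have $\ell_1$ error at most $m\eta$. Then the learner's budget satisfies*
$$N\ge2^{-23}SA'kH^3/\eta^2.$$

## 5 Conclusion

We have determined, up to logarithms, the cost of strengthening the guarantee of envelope Q-learning from utilities to return vectors. Chaining reduces the cost of serving all preferences to a factor $\log m$ for policies, but no such reduction is possible for their returns.

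Our lower bounds concern guarantees that hold for all preferences at once, as the supremum in $d$ does. For one preference fixed before sampling, Lemma 4 below shows that prediction costs only a logarithmic factor in $m$. The results therefore do not imply that a training loss averaged over random preferences must be large.

---

# Supplementary Material

## A Lower Bounds

Put $\kappa=\gamma/(1+\gamma)\in[1/3,1/2]$. Suppose that a state is left with probability $1-\gamma$ at each step, and let $T$ be the first time outside it. Then
$$\mathbb E\gamma^T=\sum_{t\ge1}\gamma^t\gamma^{t-1}(1-\gamma)=\kappa.$$

### A.1 Constructing Selectors

We begin with a form of the known fact that random sign polytopes contain large cubes [12]. The short proof uses the small-ball approach of [13].

**Lemma 3 (A Cube in a Convex Hull).** *Under the conditions on $b,h,\ell$ in Lemma 1, there are $X_1,\dots,X_b\in[-1,1]^{h\ell}$ that sum to zero and whose convex hull contains $(2\sqrt h)^{-1}[-1,1]^{h\ell}$.*

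*Proof.* If $h=\ell=1$, take $1$, $-1$ and zeros, which is possible because $b\ge2$.

Otherwise, let $X$ be uniform on $\{\pm1\}^{h\ell}$ and fix $\psi\in\mathbb R^{h\ell}$. Split the coordinates into $\ell$ blocks of size $h$. For a block $I$, the variable $Z=\langle\psi_I,X_I\rangle$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives
$$\Pr\big(Z\ge\|\psi_I\|_2/2\big)\ge3/32.$$
The blocks are independent, and $\|\psi_I\|_2\ge\|\psi_I\|_1/\sqrt h$. Hence the halfspace
$$\{x:\langle\psi,x\rangle\ge\|\psi\|_1/(2\sqrt h)\}$$
has probability at least $p=(3/32)^\ell$.

The $\varepsilon$-net theorem [14] states that, for a class of VC dimension $v$, some set of $O(vp^{-1}\log(1/p))$ points meets every member of probability at least $p$. Here $v\le h\ell+1$. So $O(h\ell^2(32/3)^\ell)$ sign vectors meet all the halfspaces above, and this number is at most $hB^\ell/2$ for a suitable $B$.

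Add their negatives and pad with zeros. The support function of the resulting hull is at least $\|\psi\|_1/(2\sqrt h)$ in every direction $\psi$. This proves the inclusion. ∎

**Proof of Lemma 1.** We build pairs $y^\pm_{i,j}$ for $i\le h\ell$ and levels $j\le J$. The higher levels implement the tent map, familiar from depth separations for neural networks [15]. Related exponential phenomena for polytopes are studied in [16].

*First level.* Make $y^\pm_{i,1}$ absorbing, with reward $\pm(X_{1,i},\dots,X_{b,i},0,\dots,0)$. These rewards are orthogonal to $\mathbf u$ because $\sum_tX_t=0$.

Given any $(\zeta_{i,1})_i\in[-1,1]^{h\ell}$, Lemma 3 supplies convex weights $\alpha_t$ with $\sum_t\alpha_tX_{t,i}=\zeta_{i,1}/(2\sqrt h)$ for all $i$. Set
$$\omega_t=\frac{b\alpha_t+1}{2m}\quad(t\le b),\qquad\omega_t=\frac1m\quad(t>b).$$
Then $\omega\in\Omega_0$. Writing $D_{i,j}=U_\omega(y^+_{i,j})-U_\omega(y^-_{i,j})$, we have
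$$D_{i,1}=\rho_1\zeta_{i,1},\qquad\rho_1=\frac{Hb}{2m\sqrt h}\in\Big[\frac H{4\sqrt h},\,H\Big].$$

*Higher levels.* Put $\rho_{j+1}=\kappa\rho_j/4\ge\rho_j/12$. Each state of level $j+1$ stays in place with probability $\gamma$.

* The state $y^+_{i,j+1}$ has reward zero. Under action $\pm1$, it exits to $y^\pm_{i,j}$.
* The state $y^-_{i,j+1}$ has reward $(1-\gamma^2)\rho_{j+1}\mathbf 1$. It exits to $y^+_{i,j}$ or $y^-_{i,j}$ by a fair coin.

The second reward is orthogonal to $\mathbf u$, and its entries equal $\gamma(1-\gamma)\rho_j/4\le1/4$.

The first state has utility $\kappa$ times the larger of $U_\omega(y^\pm_{i,j})$. The second has utility $\rho_{j+1}$ plus $\kappa$ times their average. Therefore
$$D_{i,j+1}=\kappa|D_{i,j}|/2-\rho_{j+1}.$$
By induction, $D_{i,j}=\rho_j\zeta_{i,j}$, where $\zeta_{i,j+1}=2|\zeta_{i,j}|-1$.

*Realizing a sign pattern.* Given signs $\sigma_{i,j}$, define the orbit backwards:
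$$\zeta_{i,J+1}=0,\qquad\zeta_{i,j}=\sigma_{i,j}(1+\zeta_{i,j+1})/2.$$
This satisfies the forward recursion. Both $|\zeta_{i,j}|$ and $1-|\zeta_{i,j}|$ are at least $(1-|\zeta_{i,j+1}|)/2$, so both are at least $2^{-(J+1-j)}$. For the preference associated with $(\zeta_{i,1})_i$,
$$\sigma_{i,j}D_{i,j}\ge\rho_1\,12^{-(j-1)}\,2^{-(J+1-j)}\ge\frac{H}{4\sqrt h\,12^J}.$$
To obtain fewer than $h\ell J$ pairs, delete pairs starting from the highest level. ∎

### A.2 Proof of Lemma 2

Call an output *valid for $\theta$* if it meets all the requirements of the lemma in environment $\theta$. We show that, once the other codewords are fixed, an output can be valid for at most one value of $\theta^{s,a}$.

**Step 1: decomposing the return.** Fix any policy $\pi$ started at a root $s$, and let $T$ be its exit time. The exit probability is the same for all actions and all $\theta$. Hence the joint law of $T$ and the history before $s_T$ does not depend on $\theta$. In particular, the weights
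$$w_a=\mathbb E\big[\gamma^T\mathbf 1\{a_{T-1}=a\}\big]$$
do not depend on $\theta$, and they sum to $\kappa$.

Given this history, $s_T$ has law $q^{s,a_{T-1}}$, and all later transitions are independent of $\theta$. Consequently,
$$\mathbf V_\theta^\pi(s)=\sum_{a\le A'}w_a\sum_xq^{s,a}(x)\,\mathbf g_a(x).\tag{5}$$
Here $\mathbf g_a(x)$ is the return from $x$ of a mixture of the continuations of $\pi$. The mixture ranges over pre-exit histories ending with action $a$, weighted by their probability times $\gamma^T$. It does not depend on $\theta$. If $w_a=0$, choose the mixture arbitrarily.

**Step 2: near-optimality forces most decisions.** Fix a root $s$ and an action $a\le A'$. Write $\sigma=\theta^{s,a}$ and $\omega=\omega_{(\sigma,\phi_a)}$. Suppose that $\pi$ is $\varepsilon$-optimal for $\omega$ from $s$. Let $\lambda_{i,\tau}\in[-1,1]$ be the mean first action of the mixture that defines $\mathbf g_a(x_{i,\tau})$.

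Since $\omega^\top\mathbf u=0$, the states $p^\pm$ and $x_0$ have utility zero, and $U_\omega(x_{i,+})=U_\omega(x_{i,-})$. The quantities
$$F(a')=\sum_xq^{s,a'}(x)U_\omega(x)$$
therefore differ only through the action codes. For $a'\ne a$, the codewords $\phi_{a'}$ and $\phi_a$ differ in at least $k/4$ positions, so $F(a)-F(a')\ge\Delta/16$. In particular, $U_\omega(s)=\kappa F(a)$.

At $x_{i,\tau}$, action $-\sigma_i$ loses at least $\gamma\Delta/2\ge\Delta/4$. It is played with probability $(1-\sigma_i\lambda_{i,\tau})/2$. Also, $q^{s,a}(x_{i,\tau})\ge1/(8k)$. Thus (5) gives
$$\varepsilon\ge(\kappa-w_a)\frac\Delta{16}+\frac{w_a\Delta}{64k}\sum_{i,\tau}(1-\sigma_i\lambda_{i,\tau}).$$
Both terms are nonnegative. Since $\varepsilon\le\Delta/2048$ and $\kappa\ge1/3$, we obtain
$$w_a\ge\frac14,\qquad\sum_{i,\tau}(1-\sigma_i\lambda_{i,\tau})\le\frac k8.\tag{6}$$

**Step 3: the prediction identifies the codeword.** Obtain $\theta'$ from $\theta$ by replacing $\theta^{s,a}=\sigma$ with another codeword $\sigma'$. Let $I=\{i:\sigma_i\ne\sigma'_i\}$, so that $|I|\ge k/4$.

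The selector's rewards are orthogonal to $\mathbf u$, so
$$\mathbf u^\top\mathbf g_a(x_{i,\tau})=\frac\gamma2\,\tau\lambda_{i,\tau}H\|\mathbf u\|_2^2.$$
By (5) and (6),
$$\begin{aligned}
\mathbf u^\top\big(\mathbf V^\pi_\theta(s)-\mathbf V^\pi_{\theta'}(s)\big)
&=\frac{w_a\gamma\delta H\|\mathbf u\|_2^2}{4k}\sum_{i\in I,\,\tau}\sigma_i\lambda_{i,\tau}\\
&\ge\frac{\delta Hm}{64k}\Big(2|I|-\frac k8\Big)\ \ge\ \frac{3\delta Hm}{512}\ =\ 3m\eta.
\end{aligned}$$
Since $\|\mathbf u\|_\infty\le1$, the two returns are at $\ell_1$ distance at least $3m\eta$. No prediction is within $m\eta$ of both. Taking $\pi$ to be the policy that an output assigns to $(s,\omega)$, we see that an output valid for $\theta$ is not valid for $\theta'$.

**Step 4: counting information.** Draw all codewords independently and uniformly from $\mathcal C$. Let $\mathcal D$ consist of the transcript and the learner's random seed. Let $\theta^-$ denote all codewords except $\theta^{s,a}$.

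By Step 3, $\theta^{s,a}$ can be decoded from $(\mathcal D,\theta^-)$ with probability at least $9/10$. The binary entropy of $1/10$ is less than $\frac12\log2$, and $|\mathcal C|\ge2$. Fano's inequality therefore gives
$$I(\theta^{s,a};\mathcal D\mid\theta^-)\ge0.9\log|\mathcal C|-\tfrac12\log2\ge0.4\log|\mathcal C|\ge k/20.$$

For an upper bound, compare with the environment in which $\theta^{s,a}$ is replaced by the zero vector. Only the row $(s,a)$ changes. Its KL divergence from the reference row is at most their $\chi^2$ divergence, which equals
$$(1-\gamma)\cdot2k\cdot\frac{(\delta/4k)^2}{1/4k}=\frac{\delta^2}{2H}.$$
The conditional mutual information is at most the average divergence from this reference law. Let $N_{s,a}$ count the queries to $(s,a)$. The chain rule for KL divergence gives
$$I(\theta^{s,a};\mathcal D\mid\theta^-)\le\frac{\delta^2}{2H}\,\mathbb EN_{s,a}.$$
Hence $\mathbb EN_{s,a}\ge kH/(10\delta^2)$. Summing over at least $SA'/2$ pairs and substituting $\delta=512\eta/H$ proves the lemma. ∎

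### A.3 Proof of Theorem 1

Put $K'=(H/(8192\varepsilon))^2$. For small enough $c$, we have $K'\ge B^2$. The selector of Lemma 1 satisfies $\Delta\ge2048\varepsilon$ whenever $hB^J\le K'$.

If $b\ge B^2$, choose
$$h=\Big\lfloor\frac{\min\{b,K'\}}{B^2}\Big\rfloor,\qquad\ell=\lfloor\log_B(b/h)\rfloor,\qquad J=\lfloor\log_B(K'/h)\rfloor.$$
Then $\ell,J\ge2$, and
$$h\ell J\ge h\max\{\ell,J\}\ge c\min\{b,K'\}\log\Big(e\,\frac{\max\{b,K'\}}{\min\{b,K'\}}\Big).$$
Since $b$ and $K'$ are within constant factors of $m$ and $K$, (2) shows that $h\ell J\ge c\mathcal E$.

If $b<B^2$, choose $h=\ell=1$ and $J=\lfloor\log_BK'\rfloor\ge2$. Now $m$ is bounded by a constant, so $\mathcal E\le m\log(K+1)\le CJ$.

In both cases,
$$k=\min\{\lfloor h\ell J/2\rfloor,\lfloor S/18\rfloor\}\ge\max\{1,c\Lambda\}.$$
Apply Lemma 2 with $A'=\min\{A,|\mathcal C|\}$. That lemma uses only preferences in $\Omega_0$ and only $\ell_1$ accuracy $m\eta$, so it also proves the last sentence of the theorem. ∎

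### A.4 The Lower Bound in Theorem 3

Use the controlled variant, with the parameters of A.3 and $\eta=4\varepsilon$. Fix a root $s$ and a preference $\omega=\omega_{(\sigma,\phi_a)}$.

Consider the policy that plays $a$ at the root, plays $\sigma_i$ at $x_{i,\tau}$, follows a fixed $\omega$-optimal policy in the selector, and has mean action $\lambda_0$ at $x_0$. By the comparisons in Step 2 of A.2, it is optimal for $\omega$, whatever $\theta$ and $\lambda_0$ are.

Because $q^{s,a}(x_{i,+})+q^{s,a}(x_{i,-})=1/(2k)$, the selector's contribution to its return is a vector $\mathbf z_\omega$ that does not depend on $\theta$. The full return is
$$\mathbf z_\omega+\frac{\kappa\gamma H}4\Big(\frac{\delta\langle\theta^{s,a},\sigma\rangle}k+\lambda_0\Big)\mathbf u.$$
Some $\lambda_0\in[-1,1]$ makes the bracket vanish. All weights of $\omega$ are positive, so the known vector $\mathbf z_\omega$ belongs to the CCS at $s$ for every $\theta$.

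Give this target to the agent. If it succeeds, the error $\mathbf e=\mathbf V^\pi(s)-\mathbf z_\omega$ of its policy satisfies $\mathbf e\ge-\varepsilon\mathbf 1$. The policy is therefore $\varepsilon$-optimal for $\omega$.

Optimality of $\mathbf z_\omega$ also gives $\omega^\top\mathbf e\le0$, so $\sum_j\omega_j|e_j|\le2\varepsilon$. Since $\omega_j\ge1/(2m)$, we get $\|\mathbf e\|_1\le4m\varepsilon$. Thus $\mathbf z_\omega$ is itself a valid prediction, and Lemma 2 applies. ∎

### A.5 The Lower Bound in Theorem 4

Take $k=\lfloor S/18\rfloor$, $h=\ell=1$, $J=2k$, $A'=1$ and $\varepsilon=0$. Use the variant in which $x_0$ tosses a coin.

Roots now have one effective action, and no other state leads to a root. For every $\omega\in\Omega$, the optimal policies are therefore independent of $\theta$. We can give the learner the same optimal policies in all environments, which reveals nothing about $\theta$.

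Accurate Q-values supply the predictions required by Lemma 2, so $N_{\rm ex}(\eta)\ge cS^2H^3/\eta^2$. At the tested preferences, every choice between distinct actions has a strict winner. Hence $\mathbf Q^*$ is unique there. ∎

## B Upper Bounds

### B.1 Policy Evaluation

The following estimate is standard [4, 10]. We include a proof for the form we need.

**Lemma 4 (Evaluation).** *Let $0<\eta\le H$, and form $\widehat P$ from $n$ samples per state-action pair.*

1. *Fix a deterministic stationary policy $\pi$ and a scalar reward in $[-1,1]$. If $n\ge CH^3\eta^{-2}\log(4SA/\beta)$, then $\|\widehat Q^\pi-Q^\pi\|_\infty\le\eta$ with probability at least $1-\beta$.*
2. *If $n\ge CH^3\eta^{-2}S\log(2A)$, then with probability at least $19/20$ this holds for all such policies and rewards simultaneously.*

*Proof.* Put $V=V^\pi$, $e=(\widehat P-P)V$, $v=\widehat PV^2-(\widehat PV)^2$ and $t=\log(4SA/\beta)/(n-1)$. The empirical Bernstein inequality [17, Theorem 4] and a union bound show that, with probability $1-\beta$,
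$$|e|\le\sqrt{2tv}+5Ht$$
at every state-action pair.

Let a subscript $\pi$ select the rows used by $\pi$. The matrix $G=(I-\gamma\widehat P_\pi)^{-1}$ is nonnegative and has row sums $H$. We have $\widehat V^\pi-V=\gamma Ge_\pi$. Put $Y=\|G|e_\pi|\|_\infty$.

Since $V-\gamma\widehat P_\pi V=r_\pi-\gamma e_\pi$,
$$\begin{aligned}
\gamma v_\pi&\le(\gamma\widehat P_\pi-I)V^2+V^2-(\gamma\widehat P_\pi V)^2\\
&\le(\gamma\widehat P_\pi-I)V^2+2H(\mathbf 1+|e_\pi|).
\end{aligned}$$
Applying $G$ and using $\gamma\ge1/2$ gives $\|Gv_\pi\|_\infty\le4H(H+Y)$. By Cauchy–Schwarz,
$$Y\le\sqrt{8tH^2(H+Y)}+5tH^2\le\sqrt{8tH^3}+Y/2+9tH^2.$$
Our choice of $n$ ensures $tH\le1$, so $Y\le24\sqrt{tH^3}$. Finally,
$$\widehat Q^\pi-Q^\pi=\gamma\widehat P(\widehat V^\pi-V)+\gamma e,$$
whose norm is at most $31\sqrt{tH^3}\le\eta$. This proves part 1.

The last display is a linear function of $r_\pi\in[-1,1]^S$, so its norm is maximized at a sign vector. A union bound over $A^S$ policies and $2^S$ sign vectors proves part 2. ∎

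### B.2 Proofs of Theorem 2 and the Corollary

Replacing $\omega$ by $\bar\omega$ changes the utility of every policy by at most $\varepsilon/4$. Thus an $\varepsilon/2$-optimal policy for $\bar\omega$ is $\varepsilon$-optimal for $\omega$. It remains to choose $W$ and count samples.

**Proof of (3).** We use Maurey's sampling argument, as in [3]. Let $R=\lceil32\log(4SA)\rceil$, and let $W$ consist of the preferences whose weights are multiples of $1/(RK)$.

Sample $RK$ objectives from $\omega$, and let $\bar\omega$ be their empirical distribution. By Hoeffding's inequality, the condition in step 1 of Algorithm 1 fails with probability at most
$$2SA\exp\big(-RK\varepsilon^2/(32H^2)\big)\le1/2.$$
So a suitable $\bar\omega$ exists. Every member of $W$ is an average of $R$ preferences whose weights are multiples of $1/K$. Therefore $\log|W|\le R\mathcal E$.

Implement step 2 with (F1), and condition on its output. There are at most $m|W|$ policy-objective pairs to evaluate, and $\log m\le\mathcal E$. Use the cheaper of Lemma 4(1), with $\beta=1/(20m|W|)$, and Lemma 4(2). This takes $CH^3\eta^{-2}\Lambda\log(SA)$ samples per state-action pair. Each of the two stages fails with probability at most $1/20$. ∎

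**Proof of (4).** Let $W$ be an $\ell_1$-net of $\Omega$ with radius $\varepsilon/(4H)$ and size at most $(1+8H/\varepsilon)^m$. Implement step 2 by applying (F2) to every member of $W$, using common samples and $\beta=1/(20|W|)$. Implement step 3 with Lemma 4(1) and $\beta=1/(20m|W|)$. Both stages fit within the stated budget. ∎

**Proof of the Corollary.** Since $\min\{S,\log(em)\}\le2\Lambda$, the first upper bound follows from (3). If $A\le e^{c\Lambda}$, Theorem 1 gives the lower bound. Otherwise $\Lambda<c^{-1}\log A$, and the lower bound in (F1) already matches up to powers of $\iota$.

Under the additional assumptions, (2) gives $\Lambda\ge m\log(H/\varepsilon)$. Hence $A\le e^{c\Lambda}$ and $\log(SA)\le m\log(H/\varepsilon)$. Theorem 1 and (4) now agree up to a constant. ∎

### B.3 The Upper Bound in Theorem 3

Run an $(\varepsilon/4,\varepsilon/4)$-learner, and suppose that it succeeds. Fix a state $s$ and an achievable target $\mathbf z$. For every $\omega$,
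$$\omega^\top\mathbf V^{\pi_\omega}(s)\ge\omega^\top\mathbf z-\varepsilon/4.$$
By the minimax theorem, the closed convex hull of these returns contains a point that is at least $\mathbf z-\frac\varepsilon4\mathbf 1$. Some finite mixture of the policies $\pi_\omega$ therefore has true return at least $\mathbf z-\frac\varepsilon2\mathbf 1$. Its predicted return is at least $\mathbf z-\frac{3\varepsilon}4\mathbf 1$.

The agent returns any finite mixture whose predicted return satisfies this last inequality. The true return of that mixture is at least $\mathbf z-\varepsilon\mathbf 1$. ∎

### B.4 The Upper Bounds in Theorem 4

For $m\ge3$, apply Lemma 4(2).

For $m=2$, write $\omega=(1-t,t)$. There are $M\le A^S$ distinct policies among the given $\pi_\omega^*$. Choose a representative $t$ for each, and sort the policies by these representatives.

**Monotonicity.** Let $t<t'$, and let $(d_1,d_2)$ be the return of the policy for $t'$ minus that of the policy for $t$, at any state. Optimality gives
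$$(1-t)d_1+td_2\le0\le(1-t')d_1+t'd_2.$$
Eliminating each variable in turn gives $d_1\le0\le d_2$. Each coordinate of $\mathbf Q(s,a)$ is therefore a monotone sequence along the sorted list.

Fix one such sequence. After a possible change of sign, it is $f(1)\le\dots\le f(M)$, with values in $[-H,H]$. Let $\widehat f(j)$ be the empirical evaluations. Call $j$ *bad* if $|\widehat f(j)-f(j)|>\eta/2$. By Lemma 4(1), $CH^3\eta^{-2}\log(4SA/\beta)$ samples per pair make each index bad with probability at most $\beta$. We do not need independence between indices.

**Repairing the estimates.** We use the isotonic median estimator [18]:
$$\widetilde f(j)=\max_{p\le j}\ \min_{q\ge j}\ \operatorname{median}\big(\widehat f(p),\dots,\widehat f(q)\big).$$

For the analysis, split $\{1,\dots,M\}$ into at most $4H/\eta+1$ intervals, on each of which $f$ varies by at most $\eta/2$. Call an endpoint of one of these intervals *good* if every interval of indices that starts or ends there has fewer than half of its indices bad.

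Suppose that this condition fails for an interval with length in $(2^{i-1},2^i]$. Then the nearest $2^i$ indices on that side, or all of them if there are fewer, include more than $2^{i-2}$ bad ones. By Markov's inequality, this has probability at most $4\beta$. All endpoints are therefore good except with probability $C\beta(H/\eta)(1+\log M)$.

On that event, let $j$ lie in the interval $[j_0,j_1]$ of the partition. Taking $q=j_1$ in the definition of $\widetilde f$ gives
$$\widetilde f(j)\le f(j_1)+\eta/2\le f(j)+\eta.$$
Taking $p=j_0$ gives
$$\widetilde f(j)\ge f(j_0)-\eta/2\ge f(j)-\eta.$$

Finally, choose $\beta=c\eta/(SAH(1+S\log A))$ and take a union bound over the $2SA$ sequences. Since $\log(4SA/\beta)\le C\log(SAH/\eta)$, the stated sample bound follows. ∎
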